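# A Short Proof of the Nyström Error Bound for General Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method rebuilds a matrix $M\in\mathbb R^{m\times n}$ from $s$ rows and $s$ columns that meet in a sample matrix $A_M$. Nemtsov, Averbuch and Schclar bounded its error when the sample is selected from an approximate rank-$s$ factorization of $M$. We give a short proof of their theorem. The $L_2$ error is written as a quotient of two determinants, whose singular values are then cancelled by interlacing. For every non-singular $A_M$, this bounds the error by $\sigma_{s+1}(M)\,\sigma_1(M)^2/\sigma_s(A_M)^2$. The theorem follows, together with a smaller bound that holds under fewer assumptions.

Keywords: {Nyström, cross approximation, Schur complement, interlacing}

## 1 Introduction

Large matrices in scientific computing and data analysis are often close to matrices of low rank. The Nyström method exploits this by storing a few rows and columns and inferring the other entries. For general matrices it is also called cross, skeleton or CUR approximation. Its accuracy depends on the sample matrix in which the stored rows and columns meet.

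Nemtsov, Averbuch and Schclar [1] select the sample by applying rank revealing QR to both factors of an approximation $M\simeq GS$. Their main theorem [1, Theorem 5.12] bounds the resulting error. Its proof splits $M$ into a truncated SVD and a remainder, and shows that the sample of the truncated matrix is invertible. It then expands the Nyström formula around that sample and estimates four error terms. Later analyses use oblique projections and are shorter, but they too compare $M$ with an auxiliary matrix of rank $s$.

In this paper, we compute the error without such a comparison. We add one row and one column to the sample so that its determinant is multiplied by exactly the error. The estimate then takes one line.

Section 2 fixes the notation and recalls the textbook facts that are used. Section 3 reviews earlier work, proves the theorem and compares the proofs. Section 4 concludes.

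## 2 Preliminaries

### 2.1 Nyström Matrix Form

Let $M\in\mathbb R^{m\times n}$ and $1\le s\le\min(m,n)$. After a permutation of the rows and columns, the sample $A_M$ is the leading $s\times s$ block. When it is non-singular, $M$ and its Nyström approximation are

$$
M=\begin{bmatrix}A_M&B_M\\F_M&C_M\end{bmatrix},\qquad
\hat M=\begin{bmatrix}A_M&B_M\\F_M&F_MA_M^{-1}B_M\end{bmatrix}.
$$

All norms are $L_2$ (spectral) norms. The error is therefore

$$
\|M-\hat M\|=\|Z\|,\qquad Z=C_M-F_MA_M^{-1}B_M .
$$

Singular values are listed in non-increasing order and continued by zeros. We abbreviate $\sigma_i(M)$ to $\sigma_i$.

Let $M_{lg}$ be a rank-$s$ truncated SVD of $M$, with blocks $A_{lg},B_{lg},F_{lg},C_{lg}$. The error term estimated in [1] is

$$
E_{nys}=F_MA_M^{-1}B_M-C_{lg},
$$

which is a block of $\hat M-M_{lg}$. We bound both $\|M-\hat M\|$ and $\|E_{nys}\|$. The matrix $M_{lg}$ enters our proof only through this definition.

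### 2.2 Singular Value Inequalities

The absolute value of a determinant is the product of the singular values. We also use four standard inequalities:

$$
\sigma_i(PXQ)\le\sigma_i(X)\quad\text{if }\|P\|,\|Q\|\le1, \tag{1}
$$

$$
\sigma_{i+2}(X)\le\sigma_i(Y)\quad\text{if $Y$ is $X$ without its last row and column}, \tag{2}
$$

$$
\sigma_i(X)\le\sigma_i(Y)+\|X-Y\|, \tag{3}
$$

$$
\sigma_s(XY)\ge\sigma_s(X)\,\sigma_s(Y)\quad\text{if }X,Y\in\mathbb R^{s\times s}. \tag{4}
$$

The first three hold because $\sigma_i(X)$ is the distance from $X$ to the matrices of rank less than $i$ [2, Theorem 2.5.3]. For Eq. (1), multiplication by $P$ and $Q$ increases neither ranks nor distances. For Eq. (2), the interlacing inequality, $X$ differs from $\operatorname{diag}(Y,0)$ by a matrix of rank at most two. Eq. (3) is the triangle inequality. Eq. (4) follows from $\|XYx\|\ge\sigma_s(X)\sigma_s(Y)\|x\|$.

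## 3 Accuracy of the Sub-Sample

### 3.1 Related Work on Error Bounds

One group of earlier bounds treats $M$ as a perturbed low rank matrix. It includes [1] and the analyses of Chiu and Demanet [3] and of Hamm and Huang [4]. Sorensen and Embree [5] and Park and Nakatsukasa [6] organize the comparison by oblique projections. The argument for [6, Corollary 3.4] gives the shortest earlier route to the theorem of [1] that we know. It is described in section 3.4.

A second group uses the classical fact that each entry of $Z$ is a quotient of two minors of $M$. Goreinov and Tyrtyshnikov [7] border a sample of maximal volume by one row and one column of $M$, and obtain an entrywise bound (see also [8, Lemma 4.2]). For any non-singular sample, Loe, Huang and Needell [9, Corollary 2.6] bound the entries of $Z$ by $\sigma_1^s\sigma_{s+1}/|\det A_M|$. They note that interlacing also gives this estimate. Gilles [10] bounds determinants by products of singular values to obtain convergence rates for greedy pivoting.

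### 3.2 Proof Description and Rationale

Bordering the sample and estimating a determinant by singular values are ideas from the second group. We apply them with two changes.

First, the border is formed from the leading singular vectors of $Z$. The quotient of determinants is then the $L_2$ error itself, so no factor depending on $m$ or $n$ appears.

Second, the middle singular values of the bordered matrix are compared with those of $A_M$ rather than those of $M$. They cancel against $\det A_M$, so the ratio $\sigma_1/\sigma_s(A_M)$ appears with exponent $2$ instead of $s$.

### 3.3 Analysis of Nyström Error

**Lemma 3.1.** *If $A_M$ is non-singular, then*

$$
\|M-\hat M\|\le\frac{\sigma_1^2\,\sigma_{s+1}}{\sigma_s(A_M)^2}. \tag{5}
$$

*Proof.* We may assume $s<\min(m,n)$, since otherwise $\hat M=M$. Choose unit vectors $u,v$ with $u^TZv=\|Z\|$, and form the $(s+1)\times(s+1)$ matrix

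$$
N=\begin{bmatrix}I&0\\0&u^T\end{bmatrix}M\begin{bmatrix}I&0\\0&v\end{bmatrix}
=\begin{bmatrix}A_M&B_Mv\\u^TF_M&u^TC_Mv\end{bmatrix}.
$$

Subtracting $u^TF_MA_M^{-1}$ times the first block row turns the last row into $[\,0\ \ \|Z\|\,]$. Hence $\det N=\|Z\|\det A_M$. By Eqs. (1) and (2), $\sigma_i(N)\le\sigma_i$ and $\sigma_{i+2}(N)\le\sigma_i(A_M)$.

Let $s\ge2$. We apply the former inequality to $\sigma_1(N),\sigma_2(N),\sigma_{s+1}(N)$ and the latter to the other $s-2$ singular values:

$$
\|Z\|\prod_{i=1}^{s}\sigma_i(A_M)=\prod_{i=1}^{s+1}\sigma_i(N)\le\sigma_1\sigma_2\,\sigma_{s+1}\prod_{i=1}^{s-2}\sigma_i(A_M).
$$

Cancellation leaves $\|Z\|\,\sigma_{s-1}(A_M)\,\sigma_s(A_M)\le\sigma_1\sigma_2\sigma_{s+1}$, which implies Eq. (5).

For $s=1$, multiply $\|Z\|\,\sigma_1(A_M)=|\det N|\le\sigma_1\sigma_2$ by $\sigma_1(A_M)\le\sigma_1$. ∎

We can now prove the main theorem of [1]. Its conclusion is Eq. (7), and Eq. (6) is the stronger estimate that the proof provides.

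**Theorem 3.2.** *Let $G\in\mathbb R^{m\times s}$ and $S\in\mathbb R^{s\times n}$ satisfy $\|M-GS\|\le e_s$. Let $G_A$ consist of the first $s$ rows of $G$, and $S_A$ of the first $s$ columns of $S$. Suppose that, for constants $\beta,\gamma\ge1$,*

1. *$\sigma_s(G)\,\sigma_s(S)=\sigma_s(GS)/\gamma$;*

   *(This measures the conditioning of the factorization.)*

2. *$\sigma_s(G_A)\ge\sigma_s(G)/\beta$ and $\sigma_s(S_A)\ge\sigma_s(S)/\beta$;*

   *(This measures the quality of the selected rows and columns.)*

3. *$a:=\dfrac{\sigma_s-e_s}{\beta^2\gamma}-e_s>0$.*

   *(This requires $GS$ to be close to $M$.)*

*Then $A_M$ is non-singular, and*

$$
\|M-\hat M\|\le\frac{\sigma_1^2\sigma_{s+1}}{a^2},\qquad
\|E_{nys}\|\le\frac{\sigma_1^2\sigma_{s+1}}{a^2}+\sigma_{s+1}. \tag{6}
$$

*If in addition $\sigma_{s+1}<a$, then both $\|M-\hat M\|$ and $\|E_{nys}\|$ are at most*

$$
\frac{\sigma_{s+1}\beta^2\gamma}{\sigma_s-(1+\beta^2\gamma)e_s}
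\left(\frac{\sigma_1^2\beta^2\gamma}{\sigma_s-(1+\beta^2\gamma)e_s-\sigma_{s+1}\beta^2\gamma}+2\sigma_1+\sigma_{s+1}\right). \tag{7}
$$

*Proof.* The matrix $A_M-G_AS_A$ is a block of $M-GS$, so its norm is at most $e_s$. We use, in order, Eq. (3), Eq. (4), assumptions 1 and 2, and Eq. (3) again:

$$
\sigma_s(A_M)+e_s\ \ge\ \sigma_s(G_AS_A)\ \ge\ \sigma_s(G_A)\sigma_s(S_A)\ \ge\ \frac{\sigma_s(GS)}{\beta^2\gamma}\ \ge\ \frac{\sigma_s-e_s}{\beta^2\gamma}. \tag{8}
$$

Thus $\sigma_s(A_M)\ge a>0$, and Lemma 3.1 gives the first bound in Eq. (6). The second follows from

$$
\|E_{nys}\|\le\|\hat M-M_{lg}\|\le\|\hat M-M\|+\sigma_{s+1}.
$$

Finally, let $\sigma_{s+1}<a$. Since $a\le\sigma_1$, the larger bound in Eq. (6) is

$$
\frac{\sigma_{s+1}}{a}\left(\frac{\sigma_1^2}{a}+a\right)\le
\frac{\sigma_{s+1}}{a}\left(\frac{\sigma_1^2}{a-\sigma_{s+1}}+2\sigma_1+\sigma_{s+1}\right).
$$

The right side is Eq. (7), because $\beta^2\gamma\,a=\sigma_s-(1+\beta^2\gamma)e_s$. ∎

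Assumptions 1–3 and the gap condition $\sigma_{s+1}<a$ are all hypotheses of [1, Theorem 5.12]. That theorem also assumes that $\sigma_s(GS)>0$ and that $A_M$ and $A_{lg}$ are non-singular, so Theorem 3.2 contains it in full. The inequalities in Eq. (8) are due to [1], where they are spread over the proofs of Theorem 5.6 and Lemma 5.9.

### 3.4 Relation to the Projection Argument

The theorem of [1] is not stated in [6], but the argument there can be adapted to it. In addition to Eq. (8), this takes four steps.

1. Use the gap condition to show that $\sigma_s(A_{lg})\ge a-\sigma_{s+1}>0$.
2. Construct the oblique projections
$$
P=\begin{bmatrix}A_M\\F_M\end{bmatrix}A_M^{-1}\begin{bmatrix}I&0\end{bmatrix},\qquad
Q=\begin{bmatrix}I\\0\end{bmatrix}A_{lg}^{-1}\begin{bmatrix}A_{lg}&B_{lg}\end{bmatrix}.
$$
3. Show that $M_{lg}Q=M_{lg}$, which is the exactness of the method in rank $s$. Deduce that $M-\hat M=(I-P)(M-M_{lg})(I-Q)$.
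4. Apply twice the theorem that a non-trivial projection and its complement have equal norms [11], and estimate $\|P\|$ and $\|Q\|$.

The outcome is

$$
\|M-\hat M\|\le\frac{\sigma_1^2\sigma_{s+1}}{a\,(a-\sigma_{s+1})}.
$$

Lemma 3.1 replaces these steps by one determinant. It needs no second sample matrix, no rank-$s$ case and no theorem on projections.

The denominator $a-\sigma_{s+1}$, both here and in Eq. (7), comes from inverting $A_{lg}$. We never invert that matrix, which is why Eq. (6) holds without the gap condition. The projection argument does have a wider scope, as it also covers rectangular samples and other unitarily invariant norms.

### 3.5 Sharpness of the Estimate

The short proof of Lemma 3.1 gives the best constant and exponent. Take $s=2$, positive numbers $c,d,t$ with $c^2+d^2=1$, and

$$
M=\begin{bmatrix}c&0&d\\0&c&0\\0&d&t\end{bmatrix}.
$$

Here $A_M=cI$, $Z=t$ and $\det M=c^2t$. Therefore $\|M-\hat M\|=\sigma_1\sigma_2\sigma_3/c^2$, and the left side of Eq. (5) is $\sigma_2/\sigma_1$ times the right side.

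As $t\to0$, the singular values of $M$ tend to $1,1,0$. Thus $\sigma_2/\sigma_1\to1$, while $\sigma_1/\sigma_2(A_M)$ tends to $1/c$, which can be arbitrarily large. Neither the constant $1$ nor the exponent $2$ of $\sigma_1/\sigma_s(A_M)$ in Eq. (5) can be lowered. For $s>2$, the same follows from $\operatorname{diag}(I_{s-2},M)$.

## 4 Conclusion and Future Research

The $L_2$ error of the Nyström method is the determinant of a bordered sample divided by the determinant of the sample. Interlacing turns this identity into a sharp bound in terms of $\sigma_s(A_M)$, and the main theorem of [1] follows from it.

The example in section 3.5 concerns Lemma 3.1 only. It does not determine the best dependence on $\beta$ and $\gamma$ in Theorem 3.2. Another question is whether an equally short volume argument applies to rectangular samples.

## References

[1] A. Nemtsov, A. Averbuch and A. Schclar, *Matrix compression using the Nyström method*, arXiv:1305.0203, 2013.

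[2] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed., Johns Hopkins University Press, 1996.

[3] J. Chiu and L. Demanet, *Sublinear randomized algorithms for skeleton decompositions*, arXiv:1110.4193, 2011.

[4] K. Hamm and L. Huang, *Perturbations of CUR decompositions*, arXiv:1908.08101, 2019.

[5] D. C. Sorensen and M. Embree, *A DEIM induced CUR factorization*, arXiv:1407.5516, 2014.

[6] T. Park and Y. Nakatsukasa, *Accuracy and stability of CUR decompositions with oversampling*, arXiv:2405.06375, 2024.

[7] S. A. Goreinov and E. E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemporary Mathematics 280 (2001), 47–51.

[8] L. Schork and J. Gondzio, *Rank revealing Gaussian elimination by the maximum volume concept*, arXiv:1802.02746, 2018.

[9] T. Loe, L. Huang and D. Needell, *A geometric view of adaptive cross approximation via exterior algebra*, arXiv:2609.17947, 2026.

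[10] M. A. Gilles, *Convergence rates for pivoted QR and LU*, arXiv:2607.26863, 2026.

[11] D. B. Szyld, *The many proofs of an identity on the norm of oblique projections*, Numerical Algorithms 42 (2006), 309–323.
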